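# Deletion without Feedback in Infinite Graph Streams: Edges versus Components

Claude

*Autonomous unpublished manuscript*

## Abstract

The X-Stream model of Berry, Phillips and Porter maintains the connected components of an unending edge stream on a one-way ring of finite-memory processors. Edges cross the link that closes the ring only when the system recovers from deletions. We ask whether deletion needs this feedback. The answer depends on what is deleted.

Deleting edges does not need it. We give a deterministic algorithm for an open line of $P$ processors, each holding up to $s$ edges, that accepts an arbitrary insertion, deletion or connectivity query at every tick. Each link carries $O(1)$ words per tick, and each query is answered exactly after one traversal of the line. A processor needs $O(\sqrt s)$ worst-case time per tick with $O(s)$ words of memory, or $O(\log^2 s)$ amortized time with $O(s\log s)$ words.

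Deleting the component of a given vertex does need feedback. With at most $m$ active edges on $N\ge 4m$ vertex names, some processor of a line must hold $\Omega(m\log(N/m))-O(\log P)$ bits. This holds with randomization and with unlimited bandwidth, computation and latency. On a ring of $P\le m$ processors, $O(m/P)$ words each suffice for insertions and component deletions, with no query downtime.

## 1 Introduction

A system that monitors an infinite stream of edges must eventually delete some of them. In the X-Stream model [3, 4], the stream enters at the head of a ring of processors and advances one processor per tick. While edges are only being inserted, the connected-components algorithm XS-CC of [4] is a pure pipeline. Each processor contracts the components that it knows and relabels the traffic for its successor.

Deletion breaks this pattern. XS-CC does not accept individual deletions. After a bulk deletion, called *aging*, it suspends queries and returns the surviving edges from the tail to the head for reinsertion. Apart from answers and control messages, these edges are the only traffic on that link.

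We ask whether the link is necessary. Without it the ring becomes a *line*, in which no processor ever learns anything from downstream. Edge deletion looks difficult on a line. A processor that loses a spanning-tree edge cannot find out whether a replacement exists further on, and it must describe the resulting split in a few words. Deleting a whole component, such as the giant component, looks much easier. It needs no replacement edges, and a single machine can do it with union-find. We show that on a line the difficulty is reversed.

**Contributions.**

- A line maintains connectivity under arbitrary edge insertions and deletions (Theorem 1).
  - The algorithm is deterministic, uses constant bandwidth, and never suspends queries.
  - As in XS-CC, each edge is stored once, and the system fails only when every processor is full.
  - Aging by a predicate on individual edges also needs no feedback (Corollary 1). Queries made while it is in progress see a partly aged graph.
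- A line cannot distribute the work of component deletion (Theorem 2). If $N\ge m^{1+\delta}$ for a fixed $\delta>0$ and $P$ is polynomial in $N$, one processor needs $\Omega(m)$ words. Up to a constant factor, that is enough to hold the entire graph.
- A ring can distribute it. Streams of insertions and component deletions need only $O(m/P)$ words per processor, for $P\le m$ (Theorem 3).

We depart from [4] in two ways. First, component deletion extends their aging command, since it is not determined by an edge's own record. Second, they allow constant time per tick, counting hashing and union-find as unit-cost operations. We count word operations, and our times grow with the capacity $s$ of a processor. For edge deletions some growth is unavoidable when $P$ is constant, because sequential dynamic connectivity requires logarithmic time per operation [17].

## 2 Preliminaries

### 2.1 The graph through time

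Vertices have names in $V=\{1,\dots,N\}$, and a word has $\Theta(\log N)$ bits. Logarithms are binary. The active graph is simple and starts with no edges. A stream element is either idle or one of the following.

- Insert$(u,v)$ makes the edge $uv$ active. The edge may be active already.
- Delete$(u,v)$ removes the edge $uv$ if it is active.
- Purge$(v)$ removes every edge in the component of $v$.
- Connected$(u,v)$ asks whether $u$ and $v$ are connected at this point in the stream.

### 2.2 Rings and lines

The processors are $p_1,\dots,p_P$, with *head* $p_1$ and *tail* $p_P$. At each tick a processor receives a message, updates its memory, and sends a message to its successor. The head receives stream element $t$ at tick $t$. Processor $p_i$ handles the resulting message at tick $t+i-1$, and we call this its *step* $t$. The tail reports answers. An answer has *latency* $P$ if it is reported in the same step as its query.

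**Definition 1.** In a *ring*, the tail also sends a message to the head at each tick. In a *line*, it does not. The *bandwidth* is the number of words in a message.

**Observation 1.** Consider a deterministic algorithm on a line, and let $t<t'$. The memories of $p_1,\dots,p_i$ after step $t'$ are determined by their memories after step $t$ and by stream elements $t+1,\dots,t'$.

### 2.3 Sequential tools

Inside a processor we use three known structures, each on $O(s)$ objects, where $s\ge2$.

*Balanced trees* store dictionaries and lists. They support splitting, concatenation, minima, and computing or searching prefix sums. *Dynamic trees* [1, 19] store a forest. They support linking, cutting, testing whether two nodes share a tree, finding a lightest edge on a path, and finding the $j$th node of a path. Both structures take linear space and $O(\log s)$ worst-case time per operation.

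A *spanning forest structure* maintains a spanning forest of a graph with $O(s)$ nodes and edges under edge insertions and deletions. It changes $O(1)$ forest edges per update. We write $T(s)$ for its update time and $M(s)$ for its space. Two deterministic choices are:

- $T(s)=O(\sqrt s)$ in the worst case, with $M(s)=O(s)$ [8];
- $T(s)=O(\log^2 s)$ amortized, with $M(s)=O(s\log s)$ [12].

## 3 Distributed data structures

### 3.1 Tours and labels

XS-CC labels a vertex by the name of its component. Such labels cannot describe a split briefly. We also give each vertex a position in a cyclic order of its component, maintained so that every split cuts out an interval.

**Definition 2.** A *tour system* is a permutation $\sigma$ of $V$ with one distinguished vertex, the *anchor*, on each cycle. The *label* of $v$ is $(a,d,\ell)$, where $a$ and $\ell$ are the anchor and length of its cycle, and $v=\sigma^d(a)$ with $1\le d\le\ell$.

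A *splice* at distinct vertices $x,y$ exchanges $\sigma(x)$ and $\sigma(y)$. If $x$ and $y$ were on different cycles, the splice is a *merge* of those cycles. Otherwise it is a *split* of their cycle into one cycle containing $x$ and one containing $y$. The resulting cycles may receive any anchors, while all other cycles keep theirs.

The *record* of a splice consists of the labels of $x$ and $y$ before and after it. A record has $O(1)$ words. It need not contain the names of $x$ and $y$.

**Definition 3.** A *move* is one of four things: no change, a split, a merge, or a *swap*. A swap is a split followed by a merge of the two resulting cycles.

Processor $p_i$ stores a set $E_i$ of at most $s$ edges. With the link leaving $p_i$ we associate a tour system $\sigma_i$, which no processor stores in full. All the $\sigma_i$ start as the identity, and $\sigma_0$ remains the identity. The head therefore knows that the $\sigma_0$-label of $v$ is $(v,1,1)$.

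**Invariant 1.** After each step, the sets $E_i$ partition the active edges, and the cycles of $\sigma_i$ are the vertex sets of the components of $(V,E_1\cup\dots\cup E_i)$.

**Invariant 2.** In each step, $\sigma_i$ changes by one move.

The message sent by $p_i$ contains the records of that move, the stream element, a flag bit, and the new $\sigma_i$-labels of the vertices named in the element. Invariant 2 is what prevents messages from growing along the line.

### 3.2 Relabeling

Fix $p_i$, and write $\sigma=\sigma_{i-1}$ and $\tau=\sigma_i$. We call the cycles of $\sigma$ *input cycles*. Let $\Gamma$ be the multigraph obtained from $(V,E_i)$ by contracting each input cycle to a node. The processor keeps a set $K\subseteq E_i$ of *tree edges*.

**Invariant 3.** The set $K$ is always a forest in $\Gamma$. Between steps it is a spanning forest.

We define $\tau$ from $\sigma$ and $K$ as follows. Give each edge of $E_i$ two *ports*, one at each end. Insert the ports at $u$, in some order, immediately before $u$ on its input cycle. This produces a permutation $\hat\sigma$ of the vertices and ports. Let $\rho$ exchange the two ports of every edge of $K$ and fix everything else. Put
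$$\hat\tau=\hat\sigma\circ\rho .$$

Apply the transpositions of $\rho$ one at a time. Since $K$ is a forest, each one merges two different cycles. Hence the cycles of $\hat\tau$ correspond to the trees of $K$, including its isolated nodes.

We obtain $\tau$ from $\hat\tau$ by skipping the ports. The anchor of a cycle of $\tau$ is the smallest input anchor on it.

**Lemma 1.** Suppose that $K$ is a forest in $\Gamma$ both before and after the change considered.

(a) A split or merge of $\sigma$ at $x,y$ changes $\tau$ by a splice of the same kind at $x,y$.

(b) Adding an edge to $K$ changes $\tau$ by a merge, and removing one changes it by a split. The splice is at the last vertices preceding the edge's two ports in $\hat\tau$. These vertices are the same before and after the change.

(c) Adding or removing an edge of $E_i\setminus K$ does not change $\tau$.

*Proof.* (a) Ports precede their vertices, so the splice replaces $\hat\sigma$ by $\hat\sigma\circ(x\;y)$. The transposition $(x\;y)$ commutes with $\rho$, which moves only ports. Thus $\hat\tau$ becomes $\hat\tau\circ(x\;y)$, and $\tau(x)$ and $\tau(y)$ are exchanged. The two splices have the same kind because $\tau$ has exactly $|K|$ fewer cycles than $\sigma$.

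(b) Let $q,q'$ be the ports, and consider the state in which the edge is outside $K$. The ports then lie on different cycles of $\hat\tau$, each of which contains a vertex. Let $x,y$ be the last vertices before $q,q'$. Adding the edge exchanges the successors of $q$ and $q'$. The walk from $x$ still reaches $q$ through ports alone, and then continues as the walk from $y$ previously did. The same holds with $x$ and $y$ interchanged. So $\tau(x)$ and $\tau(y)$ are exchanged. Removal is the reverse change.

In (a) and (b), every other cycle of $\tau$ keeps its input cycles and their anchors, so it keeps its own anchor.

(c) The permutation $\rho$ fixes the ports in question, so they are simply inserted into or removed from the cycles of $\hat\tau$. ∎

## 4 Edge deletion on a line

### 4.1 Edge processing specification

**Algorithm 1** (one step at $p_i$). Insertions enter the head unflagged.

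1. If the incoming move is a merge at $x,y$, and $x,y$ lie on one cycle of $\tau$, remove from $K$ an edge of the $K$-path between their input cycles.
2. Apply the incoming splices to $\sigma$, in order.
3. Handle the stream element.
   - (a) *Delete$(e)$ with $e\in E_i$.* Remove $e$ from $K$ if it is there, and then from $E_i$.
   - (b) *Insert$(e)$, arriving unflagged.* If $e\in E_i$, set the flag. Otherwise, if $|E_i|<s$, set the flag and add $e$ to $E_i$; also add it to $K$ if its ends lie on different cycles of $\tau$.
   - (c) *Insert$(e)$, arriving flagged, with $e\in E_i$.* Remove $e$ from $E_i$.
4. If Lines 1–3 changed $\tau$ by one split and nothing else, look for an edge of $E_i$ joining the two resulting cycles. If there is one, add it to $K$.
5. Send the records of the splices made to $\tau$, together with the element, its flag, and the $\tau$-labels of its vertices.

The tail answers a query by comparing the two anchors. It reports failure if an insertion leaves it unflagged.

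### 4.2 Correctness

**Lemma 2.** Algorithm 1 maintains Invariants 1–3. It fails only if more than $Ps$ edges are active.

*Proof.* An inserted edge is claimed by the first processor that either holds it or has room for it. Line 3(c) removes any copy further downstream. If nobody claims the edge, then it is new and all processors are full. This proves the statements about storage.

For the rest we use induction on the step and, within a step, on $i$. If Line 3(a) or 3(b) applies at $p_i$, then no upstream processor has changed anything in this step, and the incoming move is empty. There are four cases.

*The incoming move is a split.* Splitting a node of a forest leaves a forest, so $\tau$ undergoes a split by Lemma 1(a). Before the step, each edge of $E_i$ had both ends on one cycle of $\tau$. Hence any edge that now joins different cycles joins the two new ones. Line 4 therefore makes $K$ spanning again. The outgoing move is a split or a swap.

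*The incoming move is a swap.* Suppose that it splits $C$ into $C_1,C_2$ and then rejoins them. After the split, $C_1$ and $C_2$ lie in different trees of $K$, since a path between them would have been a cycle through $C$. The merge restores the original $\Gamma$. So $K$ is a forest throughout and is spanning at the end. By Lemma 1(a), the outgoing move is a swap.

*The incoming move is a merge at $x,y$.* If $x,y$ lie on different cycles of $\tau$, the merge identifies nodes in different trees of $K$. Then $K$ remains a spanning forest, and the outgoing move is a merge. Otherwise Line 1 splits their cycle of $\tau$ so as to separate $x$ from $y$, and Line 2 merges the same two parts. Then $K$ is a forest throughout, and the outgoing move is a swap. The cycles of $\tau$ end with their original vertex sets, so $K$ is still spanning.

*The incoming move is empty.* If Line 3(a) removes a tree edge, then $\tau$ undergoes a split, and we argue as in the first case. If Line 3(b) adds a tree edge, the outgoing move is a merge and $K$ is spanning. Otherwise neither $K$ nor $\tau$ changes.

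It remains to check that Line 3(c) does not disturb these cases. When it applies, $e$ is stored upstream. After Line 2 its ends therefore lie on one input cycle, so $e$ is a loop of $\Gamma$ and is not in $K$. By Lemma 1(c), its removal does not change $\tau$.

Finally, the input cycles are the components of $E_1\cup\dots\cup E_{i-1}$, and $K$ spans $\Gamma$. Hence the cycles of $\tau$ are the components of $E_1\cup\dots\cup E_i$. ∎

### 4.3 Local computation

A cycle may be far larger than a processor's memory. The processor needs only the lengths of the gaps between the vertices that concern it.

**Lemma 3.** Algorithm 1 can be implemented with $O(s+M(s))$ words and $O(T(s)+\log^2s)$ time per step.

*Proof. Representation.* Between steps, we represent only the input cycles that contain a port. Any other input cycle is also a cycle of $\tau$, with the same labels. On a represented cycle we *mark* the anchor and the ends of edges in $E_i$.

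The cycle then consists of *pieces*: ports, of length zero; marked vertices, of length one; and maximal runs of unmarked vertices, for which we store only the length. There are $O(s)$ pieces. Since $\hat\sigma$ and $\hat\tau$ differ only in the successors of ports, the same pieces also make up the corresponding cycles of $\hat\tau$.

We keep both arrangements as balanced lists, with pointers between the two copies of each piece. Each list is rotated to end at its anchor. Subtrees store their total length, their number of ports, and their smallest input anchor. Dictionaries locate input anchors and edges of $E_i$ by name.

*Labels and splices.* Each of the following takes $O(\log s)$ time.

- To mark the vertex with input label $(a,d,\ell)$, look up $a$. If its cycle is not represented, create a list consisting of a run of length $\ell-1$ followed by $a$, in both arrangements. Then find position $d$ and, if it lies in a run, cut that run in both arrangements. We omit empty runs.
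- The label of a marked vertex is obtained from a prefix sum. So is the label of the last vertex before a port, with a sum of zero read as position $\ell$.
- Exchanging two successors, or inserting or removing a port, takes $O(1)$ splits and concatenations.
- For an incoming splice, mark $x,y$ using their old labels and exchange their successors in both arrangements. If the new label of $x$ is $(a',d',\ell')$, its new input anchor lies $\ell'-d'$ vertices after it. Mark that vertex and name it $a'$. Do the same for $y$, update the anchor information, and rotate the affected lists.

We also mark the vertices named in the stream element. By Lemma 1, these operations supply every outgoing record and label. At the end of the step we undo the $O(1)$ marks that are no longer needed, join the adjacent runs, and discard the affected lists that have no port.

*The search in Line 1.* Define a graph $H$ whose nodes are the pieces. It joins consecutive pieces of each input list, and it joins the two ports of each edge of $E_i$. Let $F$ be the subgraph that omits the edges of $E_i\setminus K$. It arises from $K$ by expanding the represented nodes into paths. Thus $F$ is a forest, and its trees correspond to the represented cycles of $\hat\tau$.

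A step changes $O(1)$ nodes and edges of $H$ and $F$. We keep $F$ in dynamic trees, making the cuts of each list operation before its links. Edges of $K$ have weight zero and list edges have weight one. A lightest edge on the path from $x$ to $y$ is then the edge required in Line 1.

*The search in Line 4.* Maintain a second forest $F^*$, spanning $H$, with the spanning forest structure, and mirror it in dynamic trees. We know marked vertices $z,z'$ on the two sides of the split. They are either the vertices of the incoming splice or the ends of the deleted edge.

If $F^*$ does not connect $z$ to $z'$, there is no replacement edge. Otherwise, the $F^*$-path from $z$ to $z'$ starts inside the $F$-tree of $z$ and ends outside it. Binary search finds consecutive nodes of the path, the first inside and the second outside, with $O(\log s)$ dynamic-tree operations. The edge between them lies in $H\setminus F$. It is therefore an edge of $E_i$ that leaves the cycle of $z$, as required. ∎

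**Theorem 1.** Let $P\ge1$ and $s\ge2$. A line of $P$ processors can process any infinite stream of Insert, Delete and Connected elements in which at most $Ps$ edges are active at a time. It has bandwidth $O(1)$, stores each active edge once, and answers every query correctly with latency $P$. Each processor uses $O(s+M(s))$ words and $O(T(s)+\log^2s)$ time per tick.

The algorithm is deterministic if the spanning forest structure is. The time bound is worst-case or amortized according as $T$ is.

*Proof.* Combine Lemmas 2 and 3. A move has at most two records, which bounds the bandwidth. By Invariant 1, two vertices are connected exactly when they have the same anchor in $\sigma_P$. ∎

The labels also give the size of a queried vertex's component, and the tail sees every merge or split of components as it happens. For constant $s$, Theorem 1 gives a one-way systolic array for fully dynamic connectivity, with $O(1)$ words per cell and constant worst-case time per tick.

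### 4.4 Aging

**Corollary 1.** Suppose that an aging command carries a constant-time predicate on stored edges, that $f$ edges fail it, and that no other aging command arrives in the next $s+f$ steps. With twice the bandwidth, the line removes these edges within $s+f$ steps while continuing to process the stream. Until a failing edge is removed, it occupies space and is visible to queries. All later queries see the fully aged graph.

*Proof.* Run Algorithm 1 twice per step, the second time on an idle element. Each processor tests one stored edge per step. When it holds a known failing edge $e$ and receives an idle element, it replaces that element by Delete$(e)$. An edge that arrives again after the aging command is exempt from removal.

Upstream processors would have changed nothing on Delete$(e)$, and the holder already knows the input labels of its ends. The execution is therefore a valid execution of Algorithm 1. Testing ends within $s$ steps, after which every step removes a failing edge until none remains. ∎

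## 5 Component deletion on a line

The effect of a purge depends on the current graph. We first use this to make the stream perform arithmetic on data stored in the graph. We then choose a computation that the processors lose track of one at a time, beginning with the head.

### 5.1 Computing with purges

A *cell* $z$ is a pair of vertices $z',z''$ that belong to no other cell. It holds 1 if the edge $z'z''$ is active, and 0 otherwise. We reserve one further vertex $c$. The graph is *clean* if all its edges are cell edges.

**Lemma 4.** Let $x,y$ be distinct cells in a clean graph, and let $Z$ be a set of one or two other cells holding 0. There is a sequence of $O(1)$ insertions and purges, independent of the values of $x$ and $y$, that writes $x\vee y$ into each cell of $Z$ and resets $x,y$ to 0. It leaves the graph clean and all other cells unchanged. The same holds for $x\wedge y$.

*Proof.* Use the following sequence.

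1. Insert$(c,z'')$ for each $z\in Z$.
2. For OR, perform Insert$(x'',c)$, Insert$(y'',c)$, Purge$(x')$, Purge$(y')$. For AND, perform Insert$(x'',y')$, Insert$(y'',c)$, Purge$(x')$.
3. Insert$(z',z'')$ for each $z\in Z$.
4. Purge$(c)$, and then Purge$(y')$.

Line 2 purges the component of $c$ exactly when the value of the gate is 1. In that case it removes the input edges and all edges added so far. The output edges are then created in Line 3 and survive Line 4.

If the value is 0, every $z''$ remains attached to $c$, so Purge$(c)$ removes the output edges. For OR it also removes all the other added edges. For AND, an edge $x'x''$ was removed in Line 2, and an edge $y'y''$ is removed together with $c$. The only edge that can remain is $x''y'$, which Purge$(y')$ removes. ∎

A gate involves at most nine vertices. An OR with a zero cell moves a bit to one or two other cells. We can therefore read a bit without losing it, by making two copies and moving one back.

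**Lemma 5.** Let $m$ be sufficiently large and $N\ge4m$. There is a power of two $Q$, with
$$\log Q\ \ge\ \tfrac13\lfloor m/4\rfloor\log(N/m),$$
such that a value $X\in\mathbb F_Q$ can be stored in the graph and the following can be done by insertions and purges.

(a) Load a given initial value.

(b) Replace $X$ by $h(X)$, for a given polynomial $h$ of degree less than $r$. The sequence of operations does not depend on $X$. Its length is $O(rmN^2)$ and is the same for all such $h$.

(c) Write into a designated cell a fixed bit of $X$, which is 1 for exactly half of $\mathbb F_Q$. This sequence does not depend on $X$ either.

At most $m$ edges are active at any time, and every component has at most nine vertices.

*Proof.* Put $g=\lfloor m/4\rfloor$, let $D$ be the largest power of two not exceeding $N/(2m)$, and put $Q=D^g$. Then $D\ge2$ and $N/m<4D\le D^3$, which gives the bound on $Q$.

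A *register* consists of $D$ cells indexed by $\mathbb F_D$. It stores $a$ when cell $a$ alone holds 1, so it uses a single edge.

For any $\phi:\mathbb F_D^2\to\mathbb F_D$, we can execute the register instruction $w\leftarrow\phi(u,v)$. Take a spare register $w^*$ with all cells zero. For every pair $(a,a')$, use Lemma 4 and $O(1)$ spare cells to perform
$$w^*_{\phi(a,a')}\leftarrow w^*_{\phi(a,a')}\vee(u_a\wedge v_{a'}),$$
preserving $u$ and $v$. Then purge the cells of $w$ and move $w^*$ into $w$. This takes $O(D^2)$ operations, and their number does not depend on $\phi$.

Fix a basis of $\mathbb F_Q$ over $\mathbb F_D$, so that an element occupies $g$ registers. Multiplication is bilinear in the coordinates. One step $A\leftarrow AX+\gamma$ of Horner's rule therefore takes $O(g^3)$ instructions, using $3g+O(1)$ registers in all. Since $g^3D^2\le mN^2$, this gives (b).

For (a), insert one edge in each register other than the spare. For (c), take the OR of half the cells of the first register of $X$.

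The construction has at most $3g+O(1)\le m$ active edges. It uses $(6g+O(1))D\le N$ vertices. ∎

### 5.2 Losing track of a value

*Distance* will mean total variation distance. The symbol $U$ denotes a uniform element of $\mathbb F_Q$, independent of everything else.

**Lemma 6.** Let $B$ be a positive integer, and let $h$ be a uniformly random polynomial over $\mathbb F_Q$ of degree less than $2B$. Let $\Phi$ be a function of $h$ taking at most $2^B$ values. Let $X$ be independent of $h$, and put $\mu=\max_x\Pr[X=x]$. Then $(\Phi(h),h(X))$ is within distance $2\sqrt{B\mu}$ of $(\Phi(h),U)$.

*Proof.* Put $r=2B$ and $w_x=\Pr[X=x]$. An event is given by a set $A_y\subseteq\mathbb F_Q$ for each value $y$ of $\Phi$. Its probabilities under the two distributions differ by $\mathbb E\,Z_{\Phi(h)}$, where
$$Z_y=\sum_x w_x\Bigl(\mathbf 1[h(x)\in A_y]-\frac{|A_y|}{Q}\Bigr).$$

The values of $h$ are uniform and $r$-wise independent. Hence $\mathbb E Z_y^r$ is the same as it would be for fully independent indicators $\xi_x$.

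Let $\xi'_x$ be independent copies of these, and let $\epsilon_x$ be independent uniform signs. Symmetrization bounds the moment by $\mathbb E\bigl(\sum_x\epsilon_xw_x(\xi_x-\xi'_x)\bigr)^r$. For even $r$, Khintchine's inequality gives $\mathbb E(\sum_x\epsilon_xa_x)^r\le(r\sum_xa_x^2)^{r/2}$. Since $|\xi_x-\xi'_x|\le1$ and $\sum_xw_x^2\le\mu$, we get $\mathbb EZ_y^r\le(r\mu)^{r/2}$. Therefore
$$\bigl|\mathbb E\,Z_{\Phi(h)}\bigr|\le\Bigl(\sum_y\mathbb EZ_y^r\Bigr)^{1/r}\le2^{B/r}\sqrt{r\mu}=2\sqrt{B\mu}.\qquad∎$$

### 5.3 The lower bound

**Theorem 2.** Let $m$ be sufficiently large and $N\ge4m$. Consider a line of $P$ processors, each retaining at most $b\ge1$ bits between steps. Suppose that, on every stream of Insert, Purge and Connected elements with at most $m$ active edges, each query is eventually answered correctly with probability at least $2/3$. Then
$$b\ \ge\ \frac m{30}\log\frac Nm-2\log P .$$
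This holds even if bandwidth and computation are unlimited and the processors have free access to the step number and to shared random bits.

*Proof.* Take $Q$ from Lemma 5. Choose $X_0\in\mathbb F_Q$ and polynomials $h_1,\dots,h_P$ of degree less than $2Pb$, all uniformly and independently.

Round 0 of the stream loads $X_0$. Round $j$ replaces $X_{j-1}$ by $X_j=h_j(X_{j-1})$. After round $P$, the stream writes the bit of Lemma 5(c) into a cell $z$, asks Connected$(z',z'')$, and stays idle. By averaging, fix the algorithm's random bits so that it succeeds with probability at least $2/3$ on this distribution.

Let $Y_{i,j}$ be the joint memory of $p_1,\dots,p_i$, each taken after its last step of round $j$. Call a distribution on pairs $(Y,X)$ *blind* if $X$ is uniform and independent of $Y$. Put
$$\varepsilon=2\sqrt{Pb\,2^b/Q}.$$
We claim that $(Y_{j,j},X_j)$ is within distance $j\varepsilon$ of a blind distribution. This is true for $j=0$, where $Y_{0,0}$ is empty.

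Assume the claim for $j-1$. Write $Y=Y_{j-1,j-1}$ and $X=X_{j-1}$, and let $W$ be the memory of $p_j$ after round $j-1$. The elements of round $j$ depend only on $h_j$, and they occupy a fixed range of steps. By Observation 1, there is a fixed function $\Phi$, taking at most $2^{Pb}$ values, such that
$$(Y_{j,j},X_j)=\bigl(\Phi(Y,W,h_j),\,h_j(X)\bigr).\tag{1}$$
This is the only place where we use the absence of feedback. Note that $h_j$ is independent of $(Y,X,W)$.

Define an ideal distribution of $(Y,X,W)$ as follows. Draw $(Y,X)$ from the blind distribution given by the induction hypothesis. Then draw $W$ from its true conditional distribution given $(Y,X)$, using a fixed value where that is undefined. The ideal and true distributions are within distance $(j-1)\varepsilon$. So are their images under (1).

In the ideal distribution,
$$\mathbb E\max_x\Pr[X=x\mid Y,W]=\sum_{y,w}\max_x\Pr[y,x,w]\le\sum_{y,w}\frac{\Pr[y]}Q=\frac{2^b}Q .$$
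Apply Lemma 6 with $B=Pb$, conditionally on each value of $(Y,W)$, and average using the concavity of the square root. The image of the ideal distribution under (1) is then within distance $\varepsilon$ of $(\Phi(Y,W,h_j),U)$, which is blind. The triangle inequality proves the claim.

The stream after round $P$ is fixed, so the reported answer is a function of $Y_{P,P}$. The correct answer is a balanced bit of $X_P$. The success probability is therefore at most $1/2+P\varepsilon$, and so $P\varepsilon\ge1/6$. This gives
$$Q\le144\,P^3\,b\,2^b\le 2^8P^3\,4^b .$$
Thus $b\ge\frac12\log Q-\frac32\log P-4$. For large $m$, the theorem follows from the bound on $Q$ in Lemma 5. ∎

The hard streams have $O(P^2bmN^2)$ non-idle elements, contain one query, and never create a component with more than nine vertices. The proof is unchanged if a fixed idle period of any length follows each operation. Making purges rare, or allowing downtime after them, therefore does not help.

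The bound also holds if Purge is replaced by the single command "delete the largest component". To simulate Purge$(v)$ in these streams, attach a path of ten spare vertices to $v$ and issue that command. Lemma 5 has room for the extra vertices and edges.

## 6 Component deletion on a ring

We now show that the missing link accounts for Theorem 2. Under insertions and purges, the future components depend only on the present components. Call an update *effective* if it is a purge, or if it is an insertion that joins two components. A line can handle a bounded number of effective updates by a variant of XS-CC relabeling. We call this structure a *bank*.

**Lemma 7.** A line of $P'$ processors can process insertions, purges and queries as long as at most $L$ updates are effective. With $s'=\lceil L/P'\rceil$, it uses $O(s')$ words per processor, bandwidth $O(1)$, and $O(1+\log s')$ worst-case time per tick. Queries have latency $P'$.

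*Proof.* Each processor records up to $s'$ effective updates. An update is handled by the first processor that is not full, and a full processor never changes again.

Every vertex $z$ named in a message travels with a *representative*, initially $z$ itself. On leaving a processor, the representative is a vertex in the component of $z$, the same one for the whole component. Here components are taken with respect to the updates recorded at that processor or upstream.

A processor keeps a union-find structure in which each set is either *dead* or named by a vertex. It has *group nodes*, indexed by incoming representatives, and *private nodes*, indexed by vertices. Suppose that $z$ arrives with representative $a$. The *node of $z$* is its latest private node if it has one, and otherwise the group node of $a$ if that exists. The outgoing representative is:

- $a$, if $z$ has no node;
- $z$, if its node is in a dead set;
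- the name of its set, otherwise.

The handling processor discards an insertion whose outgoing representatives agree. For an effective update, it first prepares each named vertex $z$. If $z$ has no node, it creates the group node of $a$, in a new set named $a$. If the set of $z$ is dead, it creates a private node for $z$, in a new set named $z$. An insertion then unites the two sets and keeps either name. A purge marks its set dead.

These operations preserve three facts. Vertices without nodes are still in their incoming components. Vertices whose nodes are dead are isolated. The vertices whose nodes lie in one live set form a component containing the name of that set. Hence the representatives are correct.

Each recorded update creates at most two nodes. Union by rank and balanced dictionaries give the time bound. ∎

Once a bank stops receiving updates, it can emit a *snapshot*. With each recorded insertion we keep its two ends and their incoming representatives. The holder relabels each end $z$ and sends it downstream, as for a query. The tail then outputs the edge from $z$ to its final representative, unless the two coincide.

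Every non-isolated vertex is an end of some recorded insertion. The snapshot therefore has at most $2L$ edges and has exactly the components of the graph that the bank represents.

**Theorem 3.** Let $2\le P\le m$. A ring of $P$ processors can deterministically process any infinite stream of Insert, Purge and Connected elements with at most $m$ active edges. It uses $O(m/P)$ words per processor, bandwidth $O(1)$, and $O(1+\log(m/P))$ worst-case time per tick. Every query is answered correctly with latency $P$.

*Proof.* The first $\lfloor P/2\rfloor$ processors keep a log of the last $3m$ stream elements, indexed by step number modulo $3m$. The other processors hold five banks, each with $L=5m$.

Divide the steps into epochs of length $m$, and let $G_j$ be the graph at the end of epoch $j$. Treat the epochs before the stream begins as idle. Bank $B_j$ has the following life.

1. In epochs $j-3$ and $j-2$, it starts empty and receives the snapshot of $B_{j-4}$ as a sequence of insertions.
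2. In epoch $j-1$, it receives from the log the updates of epochs $j-3$, $j-2$ and $j-1$, in order. The log is read at three elements per step.
3. In epoch $j$, it receives the live stream and answers the queries.
4. In epoch $j+1$, it emits its snapshot, at five recorded updates per step. The tail returns these edges to the head, addressed to $B_{j+4}$.

This schedule is feasible. An edge that leaves the tail in step $t$ enters the head in step $t+P\le t+m$, so each snapshot arrives within the two epochs allowed. In the $n$th step of stage 2 we need the elements up to position $3n$ of the three epochs. By then $2m+n\ge3n$ of them have arrived, and all are still in the log.

By induction on $j$, bank $B_j$ has the components of $G_{j-4}$ after stage 1 and those of $G_{j-1}$ after stage 2. It is therefore exact throughout epoch $j$.

A spanning forest of $G_{j-4}$ has at most $m$ edges, so at most $m$ snapshot insertions are effective. At most $4m$ further updates follow, and the bank does not overflow.

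Only five banks exist at a time. A processor clears a bank in constant time by resetting its dictionary roots and allocation pointers. Each step involves $O(1)$ bank and log operations, so Lemma 7 gives the stated bounds. ∎

## 7 Related work

X-Stream was introduced in [3] and developed in [4]. It unrolls the W-Stream algorithm of Demetrescu, Finocchi and Ribichini [6], on which our banks are also based. Earlier systolic algorithms for connectivity, such as that of Savage [18], process a sequence of inserted edges. Sliding-window algorithms [2, 5] allow deletions, but only in order of arrival.

The closest results to Theorem 1 concern clusters with two-way communication. Italiano, Lattanzi, Mirrokni and Parotsidis [13] maintain connectivity deterministically in a constant number of rounds per update. Gilbert and Li [9] maintain a minimum spanning tree on $k$ fully connected machines. They process $k$ updates in a constant number of rounds, using randomization for batches of deletions.

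Both papers describe a split by a few positions in an Euler tour, and we take that idea from them. Euler tours were used earlier for dynamic connectivity by Henzinger and King [11]. In [9, 13], the machines share one spanning forest, so they must all be told which replacement edge was chosen. Theorem 1 removes that return communication by giving each prefix of the line its own tour system. It also avoids relabeling all of a processor's edges after an update.

The correspondence between trees and cyclic products of transpositions is due to Dénes [7], and the splice is a primitive of Guibas and Stolfi [10]. Binary search along a path of a second spanning forest is a standard device. Theorem 1 inherits any improvement in sequential spanning forest structures. For example, Meierhans, Probst Gutenberg and Yeh [15] have recently announced polylogarithmic worst-case update time. Using their structure would bring its own guarantees on space and randomness.

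A deterministic line is a cascade of automata. In the theory of Krohn and Rhodes [14], a simple group that divides the transition monoid of a cascade must divide that of one factor. This fact suggested Theorem 2. Our proof is independent of that theory, and it covers bounded-error algorithms, time-dependent transitions, and streams of polynomial length. Lemma 6 follows the method of extracting randomness with limited independence, as used by Trevisan and Vadhan [20]. The schedule in Theorem 3 is a form of global rebuilding [16].

## 8 Conclusion and future work

The link that closes the X-Stream ring is unnecessary for deleting edges, whether by name or by a predicate on individual edges. It is essential for deleting components. For $N=m^2$ and $2\le P\le m$, the number of words needed by the largest processor is as follows.

| Updates | Line | Ring |
|---|---|---|
| Insert and Delete | $O(m/P)$ | $O(m/P)$ |
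| Insert and Purge | $\Omega(m)$ | $O(m/P)$ |

The obstruction is specific to long streams. By Lemma 7, a line handles purges for as long as its total memory is proportional to the number of effective updates.

Three questions remain. We do not know whether a ring can support Delete and Purge together with constant bandwidth, $O(m/P)$ words per processor and no downtime. We do not know whether the time in Theorem 1 can be made constant when $P$ and $s$ are both large. Finally, the algorithms have not been implemented, and their practical ingestion rates remain to be measured.
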